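# The Restricted Isometry Property and the Limits of Every Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candès bounded the error of ℓ1 minimization in terms of the restricted isometry constant $\delta_{2s}$. We ask how far his bounds can be improved if any decoder is allowed, efficient or not. Whenever $\delta_{2s}\le\delta<1$, we show that some decoder achieves his noisy recovery estimate with $C_0=\sqrt{2\delta(1+\delta)}/(1-\delta)$ and $C_1=1/\sqrt{1-\delta}$. The second constant is optimal for every $\delta$. Among constants independent of $s$, the first is optimal for $\delta=1/3,1/5,1/7,\dots$, and is always within a factor $\sqrt2$ of optimal. We also find the sharp asymptotics of the best noiseless ℓ1 and ℓ2 constants as $\delta\to0$, for each $s$, and as $\delta\to1$, in the worst case over $s$.

**Résumé**

**La propriété d'isométrie restreinte et les limites de tout décodeur.** Nous étudions les meilleures constantes de reconstruction qu'un décodeur quelconque peut garantir lorsque $\delta_{2s}\le\delta<1$. La constante du bruit est déterminée exactement. Pour les constantes d'approximation, nous obtenons des encadrements et, uniformément en $s$, des bornes asymptotiquement optimales quand $\delta\to0$ ou $\delta\to1$.

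## 1. Introduction

Let $\Phi$ be a real $m\times n$ matrix with $m<n$, and consider estimating $x\in\mathbb R^n$ from $y=\Phi x$. The isometry constant $\delta_k$ is the least $\delta$ for which $\big|\|\Phi u\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ whenever $u$ has at most $k$ nonzero entries. The vector $x_s$ retains the $s$ entries of $x$ of largest modulus, and $\sigma_s(x)=\|x-x_s\|_1$.

Candès [5] proved that if $\delta_{2s}<\sqrt2-1$, then ℓ1 minimization has ℓ1 error $O(\sigma_s(x))$ and ℓ2 error $O(s^{-1/2}\sigma_s(x))$, with explicit constants. He also noted that sparse vectors remain identifiable for $\delta_{2s}<1$, and that at $\delta_{2s}=1$ every method may fail. Cai and Zhang [4] extended the range of ℓ1 minimization to $\delta_{2s}<1/\sqrt2$ (see also [9]), and the examples of Davies and Gribonval [7] show that it goes no further. Our subject is the accuracy that the isometry constant itself permits.

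**Definition 1.1** *A decoder is any map $\Delta:\mathbb R^m\to\mathbb R^n$. For $p=1,2$, let $c_p(s,\delta)$ be the infimum of the numbers $C$ such that every matrix with $\delta_{2s}\le\delta$ has a decoder obeying*
$$\|\Delta(\Phi x)-x\|_p\le C\,s^{1/p-1}\sigma_s(x)\quad\text{for all }x.$$

Throughout, $0<\delta<1$, the constants in $O(\cdot)$ are absolute, and
$$\kappa=\frac{1+\delta}{1-\delta},\qquad C_0=\sqrt{\kappa(\kappa-1)}=\frac{\sqrt{2\delta(1+\delta)}}{1-\delta},\qquad C_1=\frac1{\sqrt{1-\delta}}.$$

**Theorem 1.1 (Noiseless recovery)**

*(i) For every $\delta$,*
$$\kappa\le\sup_s c_1(s,\delta)\le2\kappa,\qquad C_0/\sqrt2\le\sup_s c_2(s,\delta)\le C_0.$$
*The last inequality is an equality for $\delta=1/3,1/5,1/7,\dots$, where $c_2(1,\delta)=C_0$.*

*(ii) As $\delta\to0$, uniformly in $s$,*
$$c_1(s,\delta)=1+3\delta+O(\delta^{3/2}),\qquad c_2(s,\delta)=\sqrt{\frac{2s\delta}{2s-1}}\,\big(1+O(\sqrt\delta)\big).$$

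*(iii) As $\delta\to1$,*
$$\sup_s c_1(s,\delta)=\kappa+O(\kappa^{2/3}),\qquad \sup_s c_2(s,\delta)=\kappa+O(\kappa^{1/2}).$$
*The lower bounds in (iii) hold for all $s$ sufficiently large in terms of $\delta$.*

For comparison, the constants multiplying $s^{-1/2}\sigma_s(x)$ in [4,5] tend to 2 as $\delta\to0$.

We turn to data $y=\Phi x+z$ with a known bound $\|z\|_2\le\varepsilon$.

**Theorem 1.2 (Noisy recovery)** *If $\delta_{2s}\le\delta<1$ and $\varepsilon\ge0$, there is a decoder such that*
$$\|\Delta(\Phi x+z)-x\|_2\le C_0\,s^{-1/2}\sigma_s(x)+C_1\varepsilon\tag{1}$$
*for all $x$ and all $\|z\|_2\le\varepsilon$. For no pair $(s,\delta)$ can $C_1$ be lowered, whatever constant replaces $C_0$. For $\delta=1/3,1/5,\dots$, no smaller constant independent of $s$ can replace $C_0$.*

At $\delta=0.2$, the example worked out in [5], the constants for ℓ1 minimization are $(4.2,\,8.5)$, and [4] lowers them to about $(3.45,\,4.32)$. The best pair valid for all $s$ that any method can achieve is exactly
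$$\big(\sqrt3/2,\ \sqrt5/2\big)\approx(0.87,\ 1.12).$$
We make no claim of computational efficiency, and we do not determine $c_p(s,\delta)$ exactly for general $s$ and $\delta$.

The upper bounds rest on the following inequalities.

**Theorem 1.3** *If $\delta_{2s}\le\delta<1$, every $h\in\mathbb R^n$ obeys*
$$\|h_{2s}\|_2\le(\kappa-1)(2s)^{-1/2}\sigma_{2s}(h)+C_1\|\Phi h\|_2,\tag{2}$$
$$\|h\|_2\le C_0\,(2s)^{-1/2}\sigma_{2s}(h)+C_1\|\Phi h\|_2,\tag{3}$$
*and*
$$\|h\|_1\le\kappa\,\sigma_{2s}(h)\quad\text{if }\Phi h=0.\tag{4}$$
*For every $\delta$, each constant is the best possible one independent of $s$.*

The closest earlier work is that of Cohen, Dahmen and DeVore [6]. They showed that null space inequalities such as (4) determine the best decoding constant up to a factor 2, and derived such inequalities from isometry constants of order $3s$. Bourrier et al. [2] extended this theory to general signal models and to noise. For $\delta\le1/3$ and $\Phi h=0$, the inequalities above can be deduced from the bound $\theta_{k,k}\le2\delta_k$ ($k$ even) of Cai and Zhang [3] on the restricted orthogonality constant. Lemma 2.1 below extends that bound so as to reach every $\delta<1$.

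By Theorem 1.3, a *pair* of signals with the same measurements can never force a constant above $\kappa$ in ℓ1, or above $C_0/\sqrt2$ in ℓ2. Since $\kappa=1+2\delta+O(\delta^2)$, pairs give the wrong answer in ℓ1 for small $\delta$. By (iii), they also give the wrong answer in ℓ2 for $\delta$ near 1. The corresponding examples therefore use many signals at once.

## 2. Proofs

Put $k=2s$, $a=1/\kappa$, $\mu=1-a$, $\Psi=\Phi/\sqrt{1+\delta}$, and
$$N(u,v)=\langle u,v\rangle-\langle\Psi u,\Psi v\rangle.$$
The hypothesis $\delta_{2s}\le\delta$ becomes
$$0\le N(u,u)\le\mu\|u\|_2^2\quad\text{for all $k$-sparse }u.\tag{5}$$
It forces $n>k$, since $m<n$. We write $u_T$ for the restriction of $u$ to $T$, extended by zero, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_2^2$.

**Lemma 2.1** *Let $u$ be a unit vector supported in a set $T$ of size $k$. If $v$ vanishes on $T$ and $\|v\|_\infty\le k^{-1/2}$, then*
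$$N(u,v)\le\mu k^{-1/2}\|v\|_1+\tfrac12\big(\mu-N(u,u)\big).$$

*Proof.* Both sides are affine in $v$ on each orthant. We may thus assume that $v$ has $J$ nonzero entries, all of modulus $k^{-1/2}$. Set $j=J/k=k^{-1/2}\|v\|_1=\|v\|_2^2$. The case $J=0$ follows from (5).

Suppose $1\le J\le s$. Choose $T'\subset T$ of size $k-J$ uniformly at random, and let $U=u_{T'}/(1-j)$. Then $\mathbb EU=u$ and $\mathbb E\|U\|_2^2=1/(1-j)$. Since $U-u$ is $k$-sparse,
$$P:=\mathbb EN(U,U)=N(u,u)+\mathbb EN(U-u,U-u)\ge N(u,u).$$
Every vector $\alpha U+\beta v$ is $k$-sparse, so averaging (5) gives
$$0\le\alpha^2P+2\alpha\beta N(u,v)+\beta^2N(v,v)\le\mu\Big(\frac{\alpha^2}{1-j}+\beta^2j\Big).$$
Hence $p=(1-j)P/\mu$ and $q=N(v,v)/(\mu j)$ lie in $[0,1]$, and the two discriminants give
$$N(u,v)^2\le\frac{\mu^2j}{1-j}\min\{pq,(1-p)(1-q)\}\le\frac{\mu^2j}{1-j}\,p(1-p).$$
By the arithmetic-geometric mean inequality,
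$$N(u,v)\le\mu\,\frac{jp+(1-j)(1-p)}{2(1-j)}=\mu j+(\tfrac12-j)(\mu-P)\le\mu j+(\tfrac12-j)\big(\mu-N(u,u)\big).$$
This proves the claim for $J\le s$, and shows that $N(u,v)\le\mu/2$ when $J=s$.

If $J>s$, then $v$ is $J/s$ times the average of its restrictions to $s$ points of its support. Thus $N(u,v)\le(J/s)\mu/2=\mu j$. □

The next proof uses the exchange step of pipage rounding [1].

**Lemma 2.2** *Every $h$ obeys $N(h,h)\le\mu\big(\|h_k\|_2+k^{-1/2}\sigma_k(h)\big)^2$.*

*Proof.* Assume $\sigma_k(h)>0$, since otherwise (5) applies. Let $T$ index the $k$ largest entries, and define $\tau$ by $\sum_{i\in T}(\tau-|h_i|)_+=\sigma_k(h)$. Then $B=\{i:|h_i|\ge\tau\}$ is contained in $T$, and $\|h_{B^c}\|_1=(k-|B|)\tau$.

If two entries have moduli in $(0,\tau)$, transfer mass between them, preserving their signs and the sum of their moduli, until one modulus reaches $0$ or $\tau$. The direction of motion is 2-sparse, so the quadratic form $N$ is convex along it. We can therefore choose an endpoint at which $N$ has not decreased.

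Repeat as long as possible. A single modulus in $(0,\tau)$ cannot remain, because the mass outside $B$ is a multiple of $\tau$. We reach a $k$-sparse vector $w$ with $N(h,h)\le N(w,w)$, whose nonzero moduli are, in some order, $b_i=\max(|h_i|,\tau)$ for $i\in T$. Since $\tau\le k^{-1/2}\|w\|_2$,
$$\|w\|_2^2=\sum_{i\in T}b_i|h_i|+\tau\sigma_k(h)\le\|w\|_2\big(\|h_k\|_2+k^{-1/2}\sigma_k(h)\big).$$
Now apply (5) to $w$. □

**Proof of (2)–(4).** Normalize $h\neq0$ so that $u=h_k$ is a unit vector. Put $v=h-u$, $\zeta=k^{-1/2}\|v\|_1$, $R=\|\Psi h\|_2$ and $t=\|\Psi u\|_2\ge\sqrt a$. We have $\|v\|_\infty\le k^{-1/2}$ and $\mu-N(u,u)=t^2-a$. Lemma 2.1 gives
$$tR\ge\langle\Psi u,\Psi h\rangle=t^2-N(u,v)\ge\tfrac12(t^2+a)-\mu\zeta\ge t\sqrt a-\mu\zeta.$$
Dividing by $t\sqrt a$ yields $1\le R/\sqrt a+\mu\zeta/a$, which is (2). Inequality (4) follows from $\|h\|_1\le\sqrt k\|h_k\|_2+\sigma_k(h)$.

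Next, Lemma 2.2 and (2) give
$$\|h\|_2^2=R^2+N(h,h)\le R^2+\mu\big(R/\sqrt a+\zeta/a\big)^2.$$
By the triangle inequality in $\mathbb R^2$,
$$\|h\|_2\le R\sqrt{1+\mu/a}+\sqrt\mu\,\zeta/a=R/\sqrt a+C_0\zeta,$$
which is (3). □

To pass from pairs of signals to decoders, we use the classical argument behind the theorems of Jung and Kirszbraun [8]. For exactly sparse signals, Kirszbraun's extension theorem already gives the constant $C_1$.

**Lemma 2.3** *Let $F\subset\mathbb R^n$ and $\varrho:F\to[0,\infty)$. Suppose $\operatorname{Var}X\le\mathbb E\varrho(X)^2$ for every random vector $X$ with finitely many values, all in $F$. Then some $\hat x$ obeys $\|\hat x-x\|_2\le\varrho(x)$ for all $x\in F$.*

*Proof.* By compactness of balls, we may take $F$ finite and nonempty. Let $\hat x$ minimize $\max_{x\in F}(\|\hat x-x\|_2^2-\varrho(x)^2)$. First-order optimality gives $\hat x=\mathbb EX$ for some $X$ supported on the points attaining this maximum. The maximum then equals $\operatorname{Var}X-\mathbb E\varrho(X)^2\le0$. □

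**Proof of (1).** Fix $y$, and let $X$ take finitely many values in $F=\{x:\|y-\Phi x\|_2\le\varepsilon\}$. Put
$$\rho=C_0s^{-1/2}\sigma_s(X),\qquad w=C_1(y-\Phi X),\qquad\bar w=\mathbb Ew,\qquad\eta=C_1\varepsilon,$$
so that $\|w\|_2\le\eta$. Primes denote an independent copy. Since $\sigma_{2s}(X-X')\le\sigma_s(X)+\sigma_s(X')$, inequality (3) gives $\|X-X'\|_2\le(\rho+\rho')/\sqrt2+\|w-w'\|_2$. Therefore
$$\operatorname{Var}X=\tfrac12\mathbb E\|X-X'\|_2^2\le\mathbb E\rho^2-\tfrac12\operatorname{Var}\rho+\sqrt2\,\mathbb E\big[\rho\|w-w'\|_2\big]+\eta^2-\|\bar w\|_2^2.$$
The mixed term vanishes if $\eta=0$. Otherwise
$$\sqrt2\|w-w'\|_2\le\eta+\frac{\|w-w'\|_2^2}{2\eta}\le2\eta-\frac{\langle w,w'\rangle}\eta.$$
Writing $\mathbb E[\rho w]=(\mathbb E\rho)\bar w+\mathbb E[(\rho-\mathbb E\rho)w]$, we bound the mixed term by
$$2\eta\,\mathbb E\rho+(\operatorname{Var}\rho)^{1/2}\|\bar w\|_2\le2\eta\,\mathbb E\rho+\tfrac12\operatorname{Var}\rho+\tfrac12\|\bar w\|_2^2.$$
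Thus $\operatorname{Var}X\le\mathbb E(\rho+\eta)^2$, and Lemma 2.3 supplies $\Delta(y)$. □

Taking $\varepsilon=0$ gives $c_2\le C_0$. By (4), the decoder of [6], which minimizes $\sigma_s$ on the fiber $\{x:\Phi x=y\}$, gives $c_1\le2\kappa$. Here and below, extrema over a fiber are attained because the functions involved are piecewise linear and bounded on the relevant side.

**Lower bounds from blocks.** Split the coordinates into $J\ge2$ blocks of size $\ell>s$, with indicator vectors $x^1,\dots,x^J$. Let $H$ be the span of their differences, and put $\lambda=\ell/(\ell-s)$. We have $\sigma_s(x^j)=\ell-s$, and every $\hat x$ obeys
$$\|\hat x-x^1\|_1+\|\hat x-x^2\|_1\ge2\ell,\qquad\frac1J\sum_j\|\hat x-x^j\|_2^2\ge\ell\,(1-1/J).$$
So if some matrix with $\delta_{2s}\le\delta$ vanishes on $H$, then
$$c_1(s,\delta)\ge\lambda,\qquad c_2(s,\delta)^2\ge(1-1/J)\,\lambda(\lambda-1).\tag{6}$$
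We specify two such matrices by their Gram matrices. Both Gram matrices are singular, so we can take $m<n$.

*First example.* Let $\gamma=1/(2\ell-1)$ and
$$\Phi^{\mathsf T}\Phi=2\gamma\Big(\ell I-\sum_jx^j(x^j)^{\mathsf T}\Big)+\gamma\mathbf 1\mathbf 1^{\mathsf T}.$$
This matrix is positive semidefinite and vanishes on $H$. Its diagonal entries equal 1 and its other entries equal $\pm\gamma$, so $\delta_{2s}\le(2s-1)\gamma$. Letting $J\to\infty$ in (6), we get
$$c_2(s,\delta)^2\ge\lambda(\lambda-1)=\frac{s\ell}{(\ell-s)^2}\qquad\text{whenever }\ \frac{2s-1}{2\ell-1}\le\delta.$$
For $s=1$ and $\delta=1/(2\ell-1)$ we have $\lambda=\kappa$, and hence $c_2(1,\delta)=C_0$. In general, the smallest admissible $\ell$ gives $c_2^2\ge s/\ell\ge2s\delta/(2s-1+3\delta)$. This is the ℓ2 lower bound in (ii).

*Second example.* Let $\Phi^{\mathsf T}\Phi=(1+\delta)(I-P_H)$, where $P_H$ is the orthogonal projection onto $H$. A product of two orthogonal projections has the same norm in either order. Hence (5) is equivalent to
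$$\|h_k\|_2^2\le(\kappa-1)\|h-h_k\|_2^2\quad\text{for all }h\in H.\tag{7}$$
As $s\to\infty$, we can choose $\ell$ so that $\lambda$ tends from below to any prescribed number greater than 1.

For $J=2$, the entries of any $h\in H$ have equal moduli, and (7) says $\lambda\le\kappa$. Letting $\lambda\to\kappa$ in (6) gives the lower bounds in (i). The vector $h=x^1-x^2$ also shows that the coefficients of $\sigma_{2s}$ in (2)–(4) are sharp.

For $J>2$, suppose $\lambda\ge2$, so that $\ell\le k<2\ell$. Scale $h\in H\setminus\{0\}$ so that its two largest block moduli are $1$ and $t\le1$. Then $\|h_k\|_2^2\le2\ell$, and $h-h_k$ retains $2\ell/\lambda$ entries of the second block. The values of the remaining blocks have a sum of modulus at least $1-t$. By Cauchy–Schwarz,
$$\|h-h_k\|_2^2\ge\ell\Big(\frac{2t^2}\lambda+\frac{(1-t)^2}J\Big)\ge\frac{\ell}{\lambda/2+J}.$$
Thus (7) holds if $\lambda\le\kappa-1-2J$. For large $\kappa$, take $J=\lceil\sqrt\kappa\rceil$ and $\lambda\to\kappa-1-2J$. Then (6) gives $c_p(s,\delta)\ge\kappa-O(\sqrt\kappa)$ for $p=1,2$ and all large $s$. Since $C_0\le\kappa$, this settles the ℓ2 part of (iii).

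*The noise constant.* Take the direct sum of any admissible matrix with the $1\times1$ matrix $\sqrt{1-\delta}$. The two signals equal to $\pm C_1\varepsilon$ in the new coordinate and zero elsewhere are both compatible with $y=0$. Every decoder errs by at least $C_1\varepsilon$ on one of them. The same vectors give equality in (2) and (3). Theorems 1.2, 1.3 and 1.1(i) are now proved.

**The ℓ1 lower bound for small $\delta$.** Set $L=\lceil\delta^{-1/2}\rceil$ and $\eta=\delta-3L\delta^2>0$, and choose an integer $M$ with $2s/M\le L\delta^2$. Split $\{1,\dots,Ls\}$ into sets $S_1,\dots,S_L$ of size $s$. Let $w_j\in\mathbb R^{Ls}$ equal $1$ on $S_j$ and $-1$ elsewhere. Let $Q$ be an $(M-1)\times M$ matrix with $Q^{\mathsf T}Q=I-\mathbf 1\mathbf 1^{\mathsf T}/M$. For $u\in\mathbb R^{Ls}$ and $v=(v_1,\dots,v_L)\in(\mathbb R^M)^L$, define
$$\Phi(u,v)=\Big(u-\frac\eta s\sum_j\langle\mathbf 1,v_j\rangle w_j,\ Qv_1,\dots,Qv_L\Big).$$
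A $2s$-sparse unit vector $(u,v)$ has $\|u\|_1+\|v\|_1\le\sqrt{2s}$, so
$$\big|\|\Phi(u,v)\|_2^2-1\big|\le\frac{2\eta}s\|u\|_1\|v\|_1+\Big(\frac{L\eta^2}s+\frac1M\Big)\|v\|_1^2\le\eta+2L\eta^2+\frac{2s}M\le\delta.$$

Let $x^0=(\mathbf 1,0)$. For $1\le j\le L$, let $x^j$ have $u=\mathbf 1+w_j$, $v_j=\frac s{\eta M}\mathbf 1$, and all other $v_i$ zero. These $L+1$ signals have the same measurements. Moreover $\sigma_s(x^0)=(L-1)s$, and $\sigma_s(x^j)\le s/\eta$ for $j\ge1$. Every $\hat x$ obeys
$$\frac1L\sum_{j=1}^L\|\hat x-x^j\|_1+\Big(1-\frac2L\Big)\|\hat x-x^0\|_1\ge Ls+\frac s\eta.$$
Indeed, a $u$-coordinate in which $\hat x$ has value $t$ contributes at least
$$\tfrac1L(2-t)+(1-\tfrac1L)t+(1-\tfrac2L)(1-t)=1,$$
and each of the $LM$ other coordinates contributes at least $s/(\eta ML)$. Consequently
$$c_1(s,\delta)\ge\frac{1+L\eta}{1+(L-3+2/L)\eta}\ge1+\frac{(3-2/L)\eta}{1+L\eta}=1+3\delta-O(\delta^{3/2}).$$

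**Upper bounds for small $\delta$.** If $S$ and $S'$ index the $s$ largest entries of vectors $x$ and $u$ respectively, then $\|u_{S\setminus S'}\|_1\le\|u_{S'\setminus S}\|_1$. It follows that
$$\|x_{S'^c}\|_1\le\sigma_s(x)+\|(x-u)_{S\triangle S'}\|_1.\tag{8}$$

Fix a nonempty fiber $\{x:\Phi x=y\}$ and a minimizer $x^0$ of $\sigma_s$ on it. Put $L=\lceil\delta^{-1/2}\rceil$, let $T$ index the $\min(Ls,n)$ largest entries of $x^0$, and set $g=x^0_T$. We claim that for every $x$ in the fiber, $r=x-g$ and $\sigma=\sigma_s(x)$ obey
$$\|r\|_1^2+k\|r\|_2^2\le\big(1+O(\sqrt\delta)\big)\sigma^2.\tag{9}$$
The null vector $h=x-x^0$ has $\sigma_k(h)\le2\sigma$. By (2), any $k$ of its entries have ℓ1 mass $O(\delta)\sigma$. By (3), $\|h\|_2^2=O(\delta)\sigma^2/s$. Using (8) with $u=x^0$, we obtain
$$\|r\|_1=\|h_T\|_1+\|x_{T^c}\|_1\le(1+O(L\delta))\sigma.$$
Also $r=h+x^0_{T^c}$, and $\|x^0_{T^c}\|_2^2\le\|x^0_{T^c}\|_\infty\|x^0_{T^c}\|_1\le\sigma^2/((L-1)s)$. This proves (9).

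We now use Maurey's sampling argument. Given $r$, let $\xi$ equal $\|r\|_1\operatorname{sgn}(r_i)e_i$ with probability $|r_i|/\|r\|_1$, where $e_i$ is the $i$th basis vector ($\xi=0$ if $r=0$). Its mean is $r$. Write $D=\Phi^{\mathsf T}\Phi-I$.

For the ℓ1 bound, form $u=g+\Phi^{\mathsf T}(y-\Phi g)=x+Dr$ and output $u_s$. The average $W$ of $s$ independent copies of $\xi$ is $s$-sparse, and $\mathbb E\|W\|_2^2\le\|r\|_1^2/s+\|r\|_2^2$. For any $s$-sparse sign vector $w$, (9) gives
$$\langle w,Dr\rangle=\mathbb E\langle w,DW\rangle\le\delta\sqrt s\,\mathbb E\|W\|_2\le\delta\big(1+O(\sqrt\delta)\big)\sigma.$$
So (8) yields
$$\|u_s-x\|_1\le\sigma+\|(Dr)_{S'}\|_1+\|(Dr)_{S\triangle S'}\|_1\le\big(1+3\delta+O(\delta^{3/2})\big)\sigma.$$

For the ℓ2 bound, let $X$ take finitely many values in the fiber, and put $r=X-g$ and $\bar r=\mathbb Er$. Since $\Phi(r-\bar r)=0$,
$$\operatorname{Var}X=\langle\bar r,D\bar r\rangle-\mathbb E\langle r,Dr\rangle.$$
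Let $V$ be the sum of $k$ conditionally independent samples $\xi$ from one draw of $X$. Let $V'$ be the sum of $k$ samples from $k$ independent draws of $X$. Both sums are $k$-sparse. On expanding them, the diagonal terms cancel, and we find
$$k(k-1)\operatorname{Var}X=\mathbb E\langle V',DV'\rangle-\mathbb E\langle V,DV\rangle\le\delta\,\mathbb E\big(\|V\|_2^2+\|V'\|_2^2\big)\le2\delta k\,\mathbb E\big(\|r\|_1^2+k\|r\|_2^2\big).$$
By (9), $\operatorname{Var}X\le\frac{2\delta}{2s-1}(1+O(\sqrt\delta))\,\mathbb E\sigma_s(X)^2$. Lemma 2.3 completes the proof of (ii).

**The ℓ1 upper bound for $\delta$ near 1.** Put $t=\kappa^{2/3}$, which we assume exceeds 2, and $\kappa'=\kappa+t$. By (4), the function $f(x)=\|x\|_1-\kappa'\sigma_s(x)$ is bounded above on each fiber. Let $x^0$ maximize it, and put $\sigma_0=\sigma_s(x^0)$.

If $f(x^0)\le0$, the output $0$ has error at most $\kappa'\sigma_s(x)$ throughout the fiber. Otherwise choose $\theta\ge0$ so that the vector $w_i=\operatorname{sgn}(x^0_i)\min(|x^0_i|,\theta)$ has $\|w\|_1=\kappa'\sigma_0$. Output $\hat x=x^0-w$, and note that $\|\hat x\|_1=f(x^0)$.

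For $x$ in the fiber, put $h=x^0-x$, $\sigma=\sigma_s(x)$ and $b=\sigma+\sigma_0$. Maximality and (4) give $\kappa'(\sigma_0-\sigma)\le\|h\|_1\le\kappa b$, whence
$$b\le2\kappa'\sigma/t.\tag{10}$$
In each coordinate,
$$|\hat x_i-x_i|\le|h_i|-|w_i|+2\min(|w_i|,|x_i|),\qquad|\hat x_i-x_i|\le|x_i|-|\hat x_i|+2(|h_i|-\theta)_+.$$
To check these, assume $x_i^0\ge0$. The first follows by placing $x_i$ below, inside or above $[\hat x_i,x_i^0]$. The second is trivial if $\hat x_i=0$, and otherwise follows from $\hat x_i-x_i=h_i-\theta$.

Let $S$ and $S_0$ index the $s$ largest entries of $x$ and $x^0$, and put $q=|S\cap S_0|$. Summing over $i$, and using $f(x)\le\|\hat x\|_1$ and $2(|h_i|-\theta)_+\le h_i^2/(2\theta)$, we get
$$\|\hat x-x\|_1\le\kappa b-\kappa'\sigma_0+2b+2\theta q,\tag{11}$$
$$\|\hat x-x\|_1\le\kappa'\sigma+\|h\|_2^2/(2\theta)\qquad(\theta>0).\tag{12}$$
If $2\theta q\le(t-2)b$, then (11) bounds the error by $\kappa'\sigma$.

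Suppose instead that $2\theta q>(t-2)b$, so that $\theta>0$ and $q\ge1$. Outside $S\cup S_0$, the ℓ1 mass of $h$ is at most $b$. Add the $q$ largest of these entries to $S\cup S_0$ to obtain a set $T$ of size $2s$. Then $v=h_{T^c}$ has $\|v\|_1\le b$ and $\|v\|_\infty\le b/q$. It is therefore a convex combination of $q$-sparse vectors of Euclidean norm at most $b/\sqrt q$, so both $\|v\|_2$ and $\|\Psi v\|_2$ are at most $b/\sqrt q$.

Since $\Psi h_T=-\Psi v$, it follows that $\|h\|_2^2\le(\kappa+1)b^2/q$. By (10),
$$\frac{\|h\|_2^2}{2\theta}\le\frac{(\kappa+1)b}{t-2}\le\frac{2\kappa'(\kappa+1)}{t(t-2)}\,\sigma=O(\kappa^{2/3})\,\sigma.$$
With (12), this gives $c_1(s,\delta)\le\kappa+O(\kappa^{2/3})$ and completes the proof of Theorem 1.1. □
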